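# Fisher zeroes and the critical line of the Random Energy Model with level repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bunin, Foini and Kurchan found that level repulsion removes the extensive surface density of Fisher zeroes from the Random Energy Model, up to the plateau time. We ask where the remaining zeroes lie. Our levels are the points of a Sine process of any Dyson index $\nu>0$, mapped to a Gaussian density. For $\operatorname{Re}\beta>0$, outside the liquid phase, the normalized partition function converges in the thermodynamic limit to a random zeta function. We prove that this function has a critical line, at half the inverse freezing temperature. Its zeroes obey an almost sure Riemann–von Mangoldt formula, whose second term determines the random matrix form factor up to the unit of time. The zeroes so counted, up to height $T$, gather around the line on the scale $1/\log T$, with an explicit profile independent of $\nu$. We also find the limiting point process of zeroes in the ramp, at all diverging times negligible compared with the Heisenberg time.

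## 1. Introduction

The spectral form factor is $|Z(\beta)|^2$, where $Z$ is the partition function at complex inverse temperature $\beta=\beta_R+i\beta_I$. Bunin, Foini and Kurchan [1] traced its deep spikes to nearby zeroes of $Z$.

For independent levels these zeroes are understood. Derrida [2] found a phase of the Random Energy Model (REM), inside $|\beta_R|<\beta_c/2$, where their density is of order the system size $N$. Here $\beta_c=2\sqrt{\log2}$. Kabluchko and Klimovsky [3] proved this. They also described the glassy phase by the zeta function of a Poisson process, which cannot be continued beyond $\beta_R=\beta_c/2$.

When the levels repel, Derrida's phase gives way to the ramp. An annealed computation in [1] predicts a density of zeroes smaller by a factor $N$. A density of order one raises a new question: *do the individual zeroes converge, and to the zeroes of what function?*

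We show that the limit is $\zeta(\beta/\beta_c)$, where $\zeta(s)=\sum_jx_j^{-s}$ runs over the positive points of the Sine process. Repulsion allows this function to be continued to $\operatorname{Re}s>0$. For $0<\sigma<\frac12$, its number of zeroes with $\operatorname{Re}s>\sigma$ and $0<\operatorname{Im}s\le T$ is almost surely

$$\frac T{2\pi}\left[\log\frac{T}{2\pi e\,x_1}-\frac{M'(2\sigma)}{M(2\sigma)}\right]+O(T^{1-c}),$$

where $M$ is a Mellin transform of the form factor. These zeroes concentrate on the scale $1/\log T$ around $\operatorname{Re}s=\frac12$. Thus the boundary of Derrida's phase survives as a critical line, which the free energy per site does not detect. When $\beta_I$ grows with $N$ along the ramp, the zeroes converge to those of a Gaussian analytic function with covariance $M$.

The main difficulty is to show that $Z$ is Gaussian. This is a standard premise in physics [4]. Rigorous results exist for determinantal processes [5], and for Wigner matrices well before the Heisenberg time [6]. For general $\nu$, the central limit theorems we know concern counting functions, or frequencies small compared with the inverse level spacing [7–10]. Here the dominant levels are exactly those whose spacing is comparable to $1/\beta_I$. We prove a central limit theorem at that scale, with a power rate, for test functions spread out in both position and frequency.

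The proof uses the Brownian carousel of Valkó and Virág [11]. The asymptotic independence of its driving noises was exploited by Dumaz and Malvy [12]. Combining frequency averaging with martingale approximation is an idea of Peligrad and Wu [13]. Zeroes are counted by Littlewood's method [14]. The profile around the critical line is the one found for random polynomials by Shepp and Vanderbei [15], and it also appears in [1], around $\beta_R=0$. Our $\zeta$ is different from the "stochastic zeta function" [16], whose zeroes are the $x_j$ themselves.

Section 2 defines the model and takes its thermodynamic limit. Section 3 proves the central limit theorem, and Section 4 applies it to the ramp. Section 5 counts the zeroes, and Section 6 resolves the critical line.

## 2. Model with level repulsion

Fix $\nu>0$, and let $\xi$ be the $\mathrm{Sine}_\nu$ process scaled to unit intensity. The cases $\nu=1,2,4$ are the bulk limits of the GOE, GUE and GSE. Write $0<x_1<x_2<\cdots$ for its positive points, $n(x)$ for its signed counting function, and $\Delta(x)=n(x)-x$. Each $x_j<2^N$ defines a level $E_j$:

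$$\int_{-\infty}^{E_j}\rho(E)\,dE=x_j,\qquad \rho(E)=\frac{2^Ne^{-E^2/N}}{\sqrt{\pi N}},\qquad Z_N(\beta)=\sum_je^{-\beta E_j}.$$

For $\nu=2$ these levels have the pair correlations used in the calculations of [1]. The simulations there unfold a finite GOE matrix, which has different edge statistics, and we do not treat that variant. By symmetry we consider only $\beta_R>0$.

Put $X(\phi)=\int\phi\,(d\xi-dx)$ and $\hat\phi(k)=\int\phi(x)e^{-2\pi ikx}dx$. The *form factor* is the even measure $S$ defined by

$$\mathbb E\,X(\phi)\overline{X(\psi)}=\int\hat\phi\,\overline{\hat\psi}\,dS.\quad\text{In particular,}\quad \operatorname{Var}n(a)=\int\frac{\sin^2\pi ka}{\pi^2k^2}\,S(dk).\tag{1}$$

Throughout, $\sigma=\operatorname{Re}s$. Constants $C,c>0$ may depend on $\nu$ and on the compact set in which a complex parameter ranges.

Convergence of holomorphic functions is locally uniform. For random functions, convergence in law follows from finite-dimensional convergence and locally bounded second moments. It implies convergence of the zeroes if the limit is almost surely not identically zero. A Gaussian analytic function $G$ has density of zeroes $\frac1{4\pi}\nabla^2\log\mathbb E|G|^2$ [17].

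### Three facts about the levels

**The carousel** [11, §2.1 and Proposition 9]. Let $B$ be a complex Brownian motion with standard real and imaginary parts, and let $f(u)=\frac\nu4e^{-\nu u/4}$. Solve

$$d\alpha_x=2\pi xf\,du+\operatorname{Re}[(\omega_x-1)\,dB],\qquad \omega_x=e^{-i\alpha_x},\qquad\alpha_x(0)=0.\tag{2}$$

Then $\xi$ is simple, and can be realized so that $\alpha_x(\infty)=2\pi n(x)$ almost surely for each $x$. The family $(\alpha_{y+x}-\alpha_y)_x$ solves (2) with noise $\omega_y\,dB$, so it has the law of $(\alpha_x)_x$.

Moreover, $\mathbb P(n(x)\ge am)\le2(x/a)^m$ for $x>0$ and positive integers $a,m$. Hence $n(1)$ has all moments, and $\operatorname{Var}n(a)=a+O(a^2)$ as $a\downarrow0$.

**Low frequencies.** The circular ensemble of size $d$ satisfies $\mathbb E|\sum_je^{im\theta_j}|^2=\frac{2m}\nu(1+O(m/d))$ for $1\le m\le d/2$ [8, Corollary 2]. Its rescaled angles converge to $\xi$ [18], and its counts in arcs of length $1/d$ have uniformly exponential tails [19, Lemmas 2 and 3]. So covariances of compactly supported statistics converge, and the form factors converge vaguely. This gives the first of the bounds

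$$S(dk)=\tfrac2\nu|k|\,(1+O(|k|))\,dk\ \text{ on }|k|<\tfrac12,\qquad S([-k,k])\le Ck\ \text{ for }k\ge\tfrac12.\tag{3}$$

The second follows from (1) with $a=1/(2k)$. We may therefore define

$$M(z)=\int_0^\infty k^{z-2}\,S(dk),\qquad0<\operatorname{Re}z<1.$$

For $\nu=2$ we have $S(dk)=\min(|k|,1)\,dk$ and $M(z)=1/(z(1-z))$.

**Conditional densities** [20, Theorem 1.1]. Given $\xi$ outside a bounded interval, the number of points inside is determined, and their joint law is absolutely continuous. We use this only in Section 6.

**Lemma 1.** *We have $\mathbb E|\omega_x(u)-1|^2\le C(1+|x|)e^{-cu}$. Consequently $\mathbb E\Delta(x)^2\le C\log(2+|x|)$, and almost surely $\Delta(x)=O(\log x)$ as $x\to\infty$.*

*Proof.* Let $q=\sin^2(\alpha_x/2)=|\omega_x-1|^2/4$. For $0<\eta\le1$, put $V=(q+\eta)^{1/4}$ and $r=q/(q+\eta)$. By Itô's formula, the drift of $V$ is

$$\frac{\pi xf\sin\alpha_x}{4(q+\eta)^{3/4}}+\frac V4\Big[(1-q)\big(r-\tfrac32r^2\big)-qr\Big].$$

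The bracket is at most $-0.3$ if $r\ge0.9$. Otherwise it is at most $1$, and $V\le(10\eta)^{1/4}$. Since $|\sin\alpha_x|\le2\sqrt q$,

$$\tfrac d{du}\mathbb EV\le-c\,\mathbb EV+C\eta^{1/4}+C|x|f\eta^{-1/4}.$$

Integrate over $[u/2,u]$ with $\eta=e^{-\nu u/8}$ and use $q\le V$. This proves the first claim.

Now $2\pi\Delta(x)=\operatorname{Re}\int_0^\infty(\omega_x-1)\,dB$. For $x\ge2$, split the integral at $u=A\log x$ with $A$ large. The late part has second moment $O(x^{-2})$. The early part has quadratic variation at most $4A\log x$, so it exceeds $C\log x$ in modulus with probability $O(x^{-2})$. The variance bound follows. The almost sure bound follows from Borel–Cantelli along the integers and the monotonicity of $n$. ∎

### The thermodynamic limit

By Lemma 1, the series $\zeta(s)=\sum_jx_j^{-s}$ almost surely continues to $\sigma>0$:

$$\zeta(s)=\sum_{x_j\le1}x_j^{-s}+\frac1{s-1}-\Delta(1)+s\int_1^\infty\Delta(x)x^{-s-1}dx.\tag{4}$$

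For $0<\sigma<1$ this equals $s\int_0^\infty\Delta(x)x^{-s-1}dx$.

**Theorem 1.** *Define $E_0$ by $\int_{-\infty}^{E_0}\rho=1$. Almost surely, as $N\to\infty$,*

$$e^{\beta E_0}Z_N(\beta)\to\zeta(\beta/\beta_c)\qquad\text{on }\{\beta_R>0,\ \beta_R+|\beta_I|>\beta_c\}.$$

The line $\beta_R+|\beta_I|=\beta_c$ is the boundary of the liquid phase predicted in [1].

*Proof.* Put $b=-2E_0/N$, so that $\rho(E_0+v)=\rho(E_0)e^{bv-v^2/N}$. Gaussian tail asymptotics give $b\to\beta_c$ and $\rho(E_0)\to\beta_c$. Thus $y_N(v)=\int_{-\infty}^{E_0+v}\rho$ tends to $e^{\beta_cv}$, and is at most $Ce^{Cv}$ for $v\ge0$. Integration by parts gives

$$e^{\beta E_0}Z_N=\sum_{x_j\le1}e^{-\beta(E_j-E_0)}+\rho(E_0)\int_0^\infty e^{(b-\beta)v-v^2/N}dv-\Delta(1)+\beta\int_0^\infty\Delta(y_N(v))e^{-\beta v}dv.$$

In the stated region $|\arg(\beta-\beta_c)|<3\pi/4$. We may therefore rotate the ray of the first integral by less than $\pi/4$, so that $\operatorname{Re}[(\beta-\beta_c)v]>0$ on it. By dominated convergence, the four terms tend to those of (4), locally uniformly. ∎

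## 3. Gaussian fluctuations of oscillating sums

**Proposition 2.** *Let $\phi$ be real, $C^1$, and supported in an interval of length $\ell\ge2$. Suppose that*

$$|\phi'|\le A\ell^{-1/2},\qquad|\hat\phi(k)|\le\frac A{1+|k|}.$$

*Then $X(\phi)$ can be coupled to a centered Gaussian of the same variance, at $L^2$ distance at most $CA\ell^{-c}$.*

We shall use one oscillation estimate. Let $W$ be an Itô process in the filtration of $B$, whose modulus, drift and diffusion coefficients are at most $K$. Applying Itô's formula to $W\omega_y^{\pm1}/f$ and taking expectations gives

$$\Big|\mathbb E\int_0^uW\omega_y^{\pm1}\,dr\Big|\le\frac{CKe^{CU}}{1+|y|},\qquad u\le U.\tag{5}$$

Indeed, the only term that grows with $y$ is $\mp2\pi iyW\omega_y^{\pm1}dr$.

*Proof of Proposition 2.* By scaling, take $A=1$. Put $g=\phi'$, so that $\int g=0$, $\|g\|_2\le1$ and $|\hat g|\le2\pi$. By stochastic Fubini,

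$$X(\phi)=-\int g\Delta\,dx=-\frac1{2\pi}\operatorname{Re}\int_0^\infty Y\,dB,\qquad Y(u)=\int g(x)\omega_x(u)\,dx.$$

So $X(\phi)$ is a Brownian motion evaluated at the stopping time $Q=\frac1{4\pi^2}\int_0^\infty|Y|^2du$. Its squared $L^2$ distance from the same Brownian motion at time $\mathbb EQ$ is $\mathbb E|Q-\mathbb EQ|$. We bound this quantity in three steps, with parameters $U\ge0$ and $R\ge1$.

*Late times.* The process $\Delta_U(x)=\frac1{2\pi}\operatorname{Re}\int_U^\infty(\omega_x-1)\,dB$ has stationary increments, and hence a spectral measure $S_U$ as in (1). Averaging its variance formula over $a\in[0,1]$ and using Lemma 1 gives

$$\int(1+|k|)^{-2}S_U(dk)\le Ce^{-cU}.\tag{6}$$

Therefore $\mathbb E\int_U^\infty|Y|^2du=4\pi^2\int|\hat\phi|^2dS_U\le Ce^{-cU}$.

*Distant pairs.* Write $|Y|^2=\iint g(x)g(y)P\,dx\,dy$, with $P=\omega_x\bar\omega_y$. Take an even Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]$. Split the double integral using the weights $1-\chi((x-y)/R)$ and $\chi((x-y)/R)$. Fourier inversion shows that

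$$\frac{1-\chi(x/R)}{2\pi ix}=\int_{|k|\le1/R}m(k)e^{2\pi ikx}dk,\qquad|m|\le\|\hat\chi\|_1.$$

Itô's formula gives

$$2\pi i(x-y)P\,du=-\frac1f\Big(dP+iP\operatorname{Re}[(\omega_x-\omega_y)dB]+\tfrac12P|\omega_x-\omega_y|^2du\Big).$$

Integrate over $[0,U]$, treating $dP/f$ by parts. The distant part of $\int_0^U|Y|^2du$ becomes a bounded number of endpoint values, time integrals and stochastic integrals. They have deterministic coefficients $O(e^{\nu U/4})$, and involve only processes of the form

$$b(u)=\int_{|k|\le1/R}m(k)\,\widehat{g\omega^p}(-k)\,\widehat{g\omega^q}(k)\,dk,\qquad p,q\in\mathbb Z.$$

Let $I_p=\int_{|k|\le1/R}|\widehat{g\omega^p}|^2dk$. By Plancherel, $I_p\le1$. The function $\mathbb E\,\omega_x^p\bar\omega_y^p$ depends only on $x-y$, and is the Fourier transform of a probability measure. Thus $\mathbb E|\widehat{g\omega^p}(k)|^2\le\sup|\hat g|^2$, and $\mathbb EI_p\le C/R$.

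It follows that $\mathbb E|b|^2\le C\,\mathbb E[I_pI_q]\le C/R$. The distant part therefore has $L^2$ norm at most $Ce^{CU}R^{-1/2}$.

*Close pairs.* It remains to bound the fluctuations of

$$\int\chi(a/R)\int_0^U\int g(y+a)g(y)\,\omega_{y+a}\bar\omega_y\,dy\,du\,da.\tag{7}$$

Fix $a$ and $u$. Let $v(r,\theta)$ be the expectation of $e^{-i\alpha_a(u)}$ for the diffusion started from $\theta$ at time $r$. The drift in (2) does not depend on the state, and the noise coefficient has bounded derivatives. Differentiating the flow thus bounds the first three $\theta$-derivatives of $v$ by $Ce^{CU}$. The backward equation then gives $|\partial_r\partial_\theta v|\le C(1+|a|)e^{CU}$.

With $\theta_y=\alpha_{y+a}-\alpha_y$, Itô's formula gives

$$e^{-i\theta_y(u)}-\mathbb Ee^{-i\theta_y(u)}=\int_0^u\partial_\theta v(r,\theta_y)\operatorname{Re}[(e^{-i\theta_y}-1)\,\omega_y\,dB].$$

By the Itô isometry, the covariance of these variables at $0$ and at $y$ is a sum of two expressions of the form (5), with $K=C(1+|a|)e^{CU}$. By stationarity and $|g|\le\ell^{-1/2}$, the $y$-integral in (7) has variance at most $C(1+|a|)e^{CU}\ell^{-1}\log\ell$.

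Adding the three contributions,

$$\mathbb E|Q-\mathbb EQ|\le Ce^{-cU}+Ce^{CU}\Big(R^{-1/2}+R^{3/2}\sqrt{\ell^{-1}\log\ell}\Big).$$

Take $R=\ell^{1/4}$, and let $U$ be a small multiple of $\log\ell$. ∎

The same decomposition gives some regularity of the form factor. The early times contribute $S-S_U=k^2\hat h$, where $h(x)=\operatorname{Re}\mathbb E\int_0^U\omega_x\,du$. By (5), $\|\hat h\|_2=\|h\|_2\le Ce^{CU}$. Combining this with (6) and optimizing $U$, we get for $0<\delta\le1$

$$S([k,k+\delta])\le C(1+k^2)\inf_{U\ge0}\big(e^{-cU}+e^{CU}\delta^{1/2}\big)\le C(1+k^2)\delta^c.\tag{8}$$

## 4. The ramp

Let $t_H=2\pi\rho(0)$ be the Heisenberg time. For $0<t<t_H$, define $E_*<0$, $\beta_*$ and $L$ by

$$2\pi\rho(E_*)=t,\qquad\beta_*=\frac{2|E_*|}N,\qquad L=\frac t{2\pi\beta_*}.$$

At time $t$ the ramp occupies $0<\beta_R<\beta_*/2$. In [1], $\beta_*$ is called $\beta_R^{\min}$.

Let $G$ be the Gaussian analytic function on the strip $0<\sigma<\frac12$ with

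$$\mathbb E\,G(s)\overline{G(s')}=M(s+\bar s'),\qquad\mathbb E\,G(s)G(s')=0.$$

**Theorem 2.** *Let $N\to\infty$, with $t\to\infty$ and $t/t_H\to0$. Then, as functions of $s$ in the strip,*

$$L^{-1/2}e^{\beta E_*}Z_N(\beta)\Big|_{\beta=\beta_*s+it}\ \Longrightarrow\ G(s).$$

*The rescaled Fisher zeroes converge in law to the zeroes of $G$, whose density is $\Omega(\sigma)=\frac1\pi(\log M)''(2\sigma)$. The same conclusions hold for $(t/2\pi)^{s+it-1/2}\zeta(s+it)$ as $t\to\infty$.*

### Decomposition in energy

Put $\Lambda=\log(t_H/t)$ and $v=\beta_*(E-E_*)$. Both $L$ and $\Lambda$ diverge, and

$$dx=Lp(v)\,dv,\qquad p(v)=e^{v-v^2/(4\Lambda)},\qquad\beta(E-E_*)=(s+2\pi iL)v.$$

We include $\zeta$ as the case $\Lambda=\infty$, with $x=Le^v$ and $t=2\pi L$.

Choose a nonnegative $w\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}w(v-j)=1$. Set

$$\phi_j(x)=w(v-j)e^{-(s+2\pi iL)v},\qquad\mathcal Z(s)=L^{-1/2}\sum_jX(\phi_j).$$

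For $\Lambda=\infty$, integration by parts gives $\mathcal Z(s)=L^{s+it-1/2}\zeta(s+it)$ when $0<\sigma<1$. For finite $\Lambda$, the function in the theorem is $\mathcal Z$ plus the mean $\sqrt{4\pi\Lambda L}\,e^{\Lambda(1-s-2\pi iL)^2}$, which tends to zero.

**Lemma 3.** *For $L\ge1$, $10\le\Lambda\le\infty$ and $s$ in a bounded set,*

$$\mathbb E|X(\phi_j)|^2\le CL\min(1,e^j)\,e^{-2\sigma j+2|j|/\Lambda}.$$

*Proof.* Let $p_-$ and $p_+$ be the minimum and maximum of $p$ on $[j-1,j+1]$. Then $p_+/p_-\le Ce^{|j|/\Lambda}$.

In the integral defining $\hat\phi_j(k)$, the amplitude has total variation at most $Ce^{-\sigma j}$. The phase is $-2\pi(Lv+kx)$. The first $x$-derivative of $Lv+kx$ is $k+1/p$, which has at most two intervals of monotonicity. The second is $-(1-\frac v{2\Lambda})/(Lp^2)$. Van der Corput's first and second derivative tests give

$$|\hat\phi_j(k)|\le\frac{Ce^{-\sigma j}}{\operatorname{dist}(-k,[1/p_+,1/p_-])},\tag{9}$$

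$$|\hat\phi_j(k)|\le Ce^{-\sigma j}\sqrt L\,p_+\quad\text{if }\ \big|1-\tfrac v{2\Lambda}\big|\ge\tfrac12\text{ on }[j-1,j+1].\tag{10}$$

Suppose $p_-\ge4$. Then $0<j<4\Lambda$ and $p_+\le Cp_-$. By (3) and (9), frequencies $|k|\ge\frac12$ contribute at most $Ce^{-2\sigma j}$ to the variance. The others contribute at most $C\|\phi_j\|_2\|\phi_j'\|_2\le CLe^{-2\sigma j}$.

Suppose $p_-<4$. The identity $(1-\frac v{2\Lambda})^2=1-\Lambda^{-1}\log p$ and the assumption $\Lambda\ge10$ show that (10) applies. Use (10) for $|k|\le2/p_-$, and (9) beyond. By (3), the variance is at most $Ce^{-2\sigma j}(Lp_+^2/p_-+p_-)$. Since $p_-\le\min(4,e^j)$, this suffices. ∎

### Proof of Theorem 2

Let $s$ range over a compact subset of the strip, and put $\Phi_s=L^{-1/2}\sum_{|j|\le J}\phi_j$. For large $\Lambda$, Lemma 3 gives

$$\|\mathcal Z(s)\|_{L^2}\le C,\qquad\|\mathcal Z(s)-X(\Phi_s)\|_{L^2}\le Ce^{-cJ}.\tag{11}$$

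If $J+1\le\Lambda$, direct differentiation and (9)–(10) give

$$\operatorname{supp}\Phi_s\subset[0,CLe^J],\qquad|\Phi_s'|\le\frac{Ce^{CJ}}{\sqrt L},\qquad|\hat\Phi_s(k)|\le\frac{Ce^{CJ}}{1+|k|}.\tag{12}$$

Fix $J$. Proposition 2 applies to the real part of any fixed linear combination of the $\Phi_s$. So the $X(\Phi_s)$ are asymptotically jointly Gaussian.

To find their covariance, put $w_J(v)=\sum_{|j|\le J}w(v-j)$ and $y(v)=\int_{-\infty}^vp$. Then

$$\hat\Phi_s(-k)=\sqrt L\int w_J(v)e^{-sv}p(v)\,e^{-2\pi iL(v-ky(v))}dv.$$

On compact sets $p\to e^v$ with all derivatives. For fixed $k>0$, stationary phase gives

$$\hat\Phi_s(-k)=e^{i\vartheta}\big(w_J(-\log k)\,k^{s-1}+o(1)\big),$$

with a real phase $\vartheta$ independent of $s$. For $k\le0$ the transform tends to zero.

By (12) and dominated convergence in (1), the covariance tends to $\int_0^\infty w_J(-\log k)^2k^{s+\bar s'-2}S(dk)$, while $\mathbb EX(\Phi_s)X(\Phi_{s'})\to0$. Letting $J\to\infty$ and using (11) proves the theorem. ∎

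### The edges of the ramp

For $\nu=2$ the density is

$$\Omega(\sigma)=\frac1{4\pi}\left[\frac1{\sigma^2}+\frac1{(\frac12-\sigma)^2}\right].$$

These two poles are visible in the annealed "Ramp II" formula of [1]. They are present for every $\nu$, since

$$M(z)=\frac2{\nu z}+O(1)\quad(z\to0),\qquad M(z)=\frac1{1-z}+O(1)\quad(z\to1).\tag{13}$$

The first expansion follows from (3). The second follows from $\operatorname{Var}n(a)=a+O(a^2)$, Lemma 1, and the Mellin transform of (1):

$$\int_0^\infty\frac{\operatorname{Var}n(a)}{a^{z+1}}\,da=\frac{2M(z)}{\pi^2}\int_0^\infty\frac{\sin^2\pi a}{a^{z+1}}\,da.$$

As $\epsilon\downarrow0$, both $\sqrt\epsilon\,G(\epsilon z)$ and $\sqrt\epsilon\,G(\frac12-\epsilon z)$ therefore have limiting covariance proportional to $1/(z+\bar z')$ on $\operatorname{Re}z>0$. Up to a Cayley transform and a nonvanishing factor, this is the power series with independent standard complex Gaussian coefficients. Peres and Virág [21] proved that its zeroes are determinantal, with the Bergman kernel. So at either edge, and for every $\nu$, the rescaled zeroes of $G$ converge to the determinantal process with kernel $1/(\pi(z+\bar z')^2)$.

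## 5. Density of zeroes in a single sample

Let $\mathcal N(\sigma,T)$ count the zeroes $\varrho$ of $\zeta$ with $\operatorname{Re}\varrho>\sigma$ and $0<\operatorname{Im}\varrho\le T$, with multiplicity.

**Theorem 3.** *For each $\nu>0$ and $0<\sigma<\frac12$ there is $c>0$ such that, almost surely,*

$$\mathcal N(\sigma,T)=\frac T{2\pi}\left[\log\frac T{2\pi e\,x_1}-\frac{M'(2\sigma)}{M(2\sigma)}\right]+O(T^{1-c}).$$

*The implied constant is random.*

*Proof.* We compute the integral of $\log|\zeta|$ along a vertical line, and differentiate in $\sigma$. All estimates are locally uniform in $\sigma\in(0,\frac12)$.

*Covariance.* The Fourier transforms of the smooth truncations of $x^{-s}\mathbf 1_{x>0}$ converge in $L^2(S)$, by (11). For $k\ne0$ they converge pointwise to $\Gamma(1-s)(2\pi ik)^{s-1}$. Hence, in the strip,

$$\mathbb E\,\zeta(s)\overline{\zeta(s')}=2(2\pi)^{s+\bar s'-2}\,\Gamma(1-s)\Gamma(1-\bar s')\cos\frac{\pi(s-\bar s')}2\;M(s+\bar s').$$

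By Stirling's formula,

$$\mathbb E|\zeta(\sigma+it)|^2=(t/2\pi)^{1-2\sigma}M(2\sigma)\,(1+O(1/t)).\tag{14}$$

Let $\tilde\zeta(t)$ be $\zeta(\sigma+it)$ divided by its $L^2$ norm. For $t,t'\in[T,2T]$, the covariance formula and $\overline{\zeta(s)}=\zeta(\bar s)$ give

$$\big|\mathbb E\,\tilde\zeta(t)\overline{\tilde\zeta(t')}\big|\le\frac{|M(2\sigma+i(t-t'))|}{M(2\sigma)},\qquad\big|\mathbb E\,\tilde\zeta(t)\tilde\zeta(t')\big|\le Ce^{-cT}.$$

The function $\tau\mapsto M(2\sigma+i\tau)$ is the Fourier transform of a finite measure $\mathfrak m$, the image of $k^{2\sigma-2}S(dk)$ on $(0,\infty)$ under $\log$. By (3), the mass of $\mathfrak m$ outside $[-A,A]$ is at most $Ce^{-cA}$. By (8), an interval of length $1/T$ inside has mass at most $Ce^{CA}T^{-c}$. Choosing $A$ to be a small multiple of $\log T$, every interval of length $1/T$ has mass $O(T^{-c})$. The Fejér kernel now gives

$$\frac1T\int_{-T}^T|M(2\sigma+i\tau)|^2d\tau\le C\iint\frac{\mathfrak m(da)\,\mathfrak m(da')}{1+T^2(a-a')^2}\le CT^{-c}.\tag{15}$$

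*Gaussian comparison.* Use (11), (12) and Proposition 2, with $J$ a small multiple of $\log T$. At $\theta\in\mathbb R^4$, the characteristic function of $(\tilde\zeta(t),\tilde\zeta(t'))$ is then within $C|\theta|T^{-c_0}$ of that of a circular complex Gaussian pair with the same Hermitian covariance.

Consider a test function on $\mathbb R^4$ that is bounded by $K$ and $K$-Lipschitz. Cut it off at radius $R$, convolve it with a Gaussian of width $1/R$, and apply Fourier inversion. Its expectations under the two laws differ by at most $CK(R^{-1}+R^9T^{-c_0})$. With a suitable $R$, this is at most $CKT^{-c_1}$.

Fix $0<\epsilon<c_1/4$, and let $\operatorname{Log}_tz$ be $\log|z|$ clipped to $[-\epsilon\log t,\epsilon\log t]$. For a standard complex Gaussian, $\log|z|$ has finite variance and mean $-\gamma/2$, where $\gamma$ is Euler's constant. By Gebelein's inequality, functions of the two members of a circular Gaussian pair have correlation at most the modulus of the pair's correlation. Therefore

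$$\mathbb E\operatorname{Log}_t\tilde\zeta(t)=-\tfrac\gamma2+O(T^{-c}),$$

$$\big|\operatorname{Cov}\big(\operatorname{Log}_t\tilde\zeta(t),\operatorname{Log}_{t'}\tilde\zeta(t')\big)\big|\le C|M(2\sigma+i(t-t'))|+CT^{-c}.$$

The comparison also shows that clipping occurs with probability $O(T^{-c})$. Let $\mathcal B_T\subset[1,T]$ be the set of times at which it occurs. Using (15) and summing over dyadic blocks,

$$\mathbb E\Big|\int_1^T\big(\operatorname{Log}_t\tilde\zeta(t)+\tfrac\gamma2\big)dt\Big|+\mathbb E|\mathcal B_T|\le CT^{1-c}.\tag{16}$$

*The spikes.* We must check that the clipped spikes contribute little. Fix a sample and put $F(s)=x_1^s\zeta(s)$. Then $F-1$ decays exponentially as $\operatorname{Re}s\to\infty$, so $|F-1|\le\frac12$ to the right of some $\sigma_0\ge2$. By (4), $F(s)=O(\operatorname{Im}s)$ when $\operatorname{Re}s\ge\sigma/4$ and $\operatorname{Im}s\ge1$.

Apply Jensen's formula and the Borel–Carathéodory inequality on discs centered at $\sigma_0+it$, as in [14, §§3.9 and 9.4]. In the disc of radius $\sigma_0-\sigma/2$, they give

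$$\log|F(s)|=\sum_\varrho\log|s-\varrho|+O(\log t),$$

where the sum is over $O(\log t)$ zeroes at bounded distance. They also give $\arg F=O(\log t)$ along horizontal segments.

Two consequences follow, uniformly for $\sigma'$ near $\sigma$. The first is $\int_1^T\log^2|F(\sigma'+it)|\,dt=O(T\log^2T)$. By Cauchy–Schwarz, removing the clipping therefore costs $O(\sqrt{T|\mathcal B_T|}\log T)$. The second is Littlewood's lemma [14, §9.9] in the form

$$2\pi\int_{\sigma'}^\infty\mathcal N(a,T)\,da=\int_1^T\log|F(\sigma'+it)|\,dt+O(\log T).$$

*Counting.* Take $T=m^A$, with $m\in\mathbb N$ and $A$ large. Let $h=T^{-c_2}$ with $c_2$ small, and consider the three values $\sigma'=\sigma,\sigma\pm h$. Markov's inequality and Borel–Cantelli, applied to (16) and combined with (14), give almost surely

$$2\pi\int_{\sigma'}^\infty\mathcal N(a,T)\,da=\Psi(\sigma')+O(Th^2),$$

where

$$\Psi(\sigma')=T\Big[\sigma'\log x_1+\big(\tfrac12-\sigma'\big)\log\frac T{2\pi e}+\tfrac12\log M(2\sigma')-\tfrac\gamma2\Big].$$

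Since $\mathcal N$ is monotone in $\sigma$ and $\Psi''=O(T)$, difference quotients give $2\pi\mathcal N(\sigma,T)=-\Psi'(\sigma)+O(Th)$. This is the stated formula along $T=m^A$. Monotonicity in $T$ fills the gaps, at a cost $O(T^{1-1/A}\log T)$. ∎

### Recovering the form factor

Applied at rational $\sigma$, Theorem 3 shows that the zeroes of one sample almost surely determine the logarithmic derivative of $x_1^{z-1}M(z)$. The residue at $z=1$ in (13) fixes the multiplicative constant. By uniqueness of Mellin transforms, the zeroes determine the whole form factor, both ramp and plateau, up to the rescaling of time by $x_1$. No ensemble average is needed.

Theorem 3 also shows that a strip $\sigma_1<\operatorname{Re}s\le\sigma_2$, with $0<\sigma_1<\sigma_2<\frac12$, contains $T\int_{\sigma_1}^{\sigma_2}\Omega+o(T)$ zeroes up to height $T$. Since $\Omega>0$, the analogue of the Riemann hypothesis fails. But this number is negligible compared with $T\log T$, and it remains to locate the majority of the zeroes.

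## 6. The critical line

**Theorem 4.** *Fix $\nu>0$ and $0<\sigma<\frac12$. Let $\mu_T$ be the empirical distribution of $(\operatorname{Re}\varrho-\frac12)\log T$ over the zeroes counted by $\mathcal N(\sigma,T)$. As $T\to\infty$, $\mu_T$ converges weakly, in probability, to the probability measure*

$$\mu(da)=\frac12\left(\frac1{a^2}-\frac1{\sinh^2a}\right)da.$$

Put $\lambda=\log T$. Let $H$ be the Gaussian entire function with covariance $\int_0^1e^{-(z+\bar z')y}dy$. Its density of zeroes is $\frac1{2\pi}\mu(d\operatorname{Re}z)\,d\operatorname{Im}z$.

**Lemma 4.** *For distinct $r_1,r_2\in(0,1)$, the functions $z\mapsto\lambda^{-1/2}\zeta(\frac12+ir_lT+z/\lambda)$, $l=1,2$, converge jointly in law to independent copies of $H$.*

*Proof.* *Truncation.* For $t=r_lT$, use Section 4 with $\Lambda=\infty$, $L=t/2\pi$ and $s=\frac12+z/\lambda$. Then $\zeta(s+it)=\sum_jX(\psi_j)$, where $\psi_j=L^{-s-it}\phi_j$. Keep the indices $-\log L+J\le j\le-J$, with $J=\lambda^{1/4}$.

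The indices $j\le-\log L$ involve only $x\le e$, and their contribution is almost surely bounded. By Lemma 3, the other discarded indices contribute $O(J)=o(\sqrt\lambda)$ in $L^2$. The retained pieces add up to

$$\psi(x)=a(x)x^{-it},\qquad|a|\le Cx^{-1/2},\quad|a'|\le Cx^{-3/2},\quad\operatorname{supp}a\subset[e^{J-1},Le^{1-J}].$$

*The predictable part.* Partition the line into consecutive unit cells $I_m$, shifted by an independent uniform variable. Let $\mathcal F_m$ be generated by the shift and by $\xi$ on the cells up to $I_m$. Let $\eta$ be the random measure that equals $\mathbb E[\xi|_{I_m}\mid\mathcal F_{m-1}]$ on each $I_m$.

This measure is stationary, has unit intensity, and has a density by [20]. Since it has no atoms, dominated convergence gives

$$d\;\mathbb E\,\eta\big((0,\tfrac1d]\big)^2=\mathbb E\sum_{i=1}^d\eta\big((\tfrac{i-1}d,\tfrac id]\big)^2\to0\qquad(d\to\infty).$$

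By the variance formula in (1), the spectral measure $\tilde S$ of $\eta-dx$ therefore satisfies $\tilde S([-k,k])=o(k)$.

For a retained index $j$, (10) gives $|\hat\psi_j|\le Ce^{j/2}$. Outside the band $e^{-j-2}\le|k|\le e^{-j+2}$, (9) gives

$$|\hat\psi_j(k)|\le\frac{CL^{-1/2}e^{-j/2}}{e^{-j}+|k|},$$

and this bound has norm $O(L^{-1/2})$ in $L^2(\tilde S)$. The bands have bounded overlap, so

$$\mathbb E\Big|\int\psi\,(d\eta-dx)\Big|^2\le C\sum_je^j\,\tilde S([-e^{2-j},e^{2-j}])+\frac{C\lambda^2}L=o(\lambda).$$

The same computation with $S$ gives $\mathbb E|X(\psi)|^2=O(\lambda)$, which provides tightness.

*The martingale part.* By the Cramér–Wold device, it remains to study $\sum_mD_m$, where

$$D_m=\int_{I_m}\phi\,(d\xi-d\eta),\qquad\phi=\lambda^{-1/2}\operatorname{Re}\big[a_1x^{-ir_1T}+a_2x^{-ir_2T}\big],$$

and each $a_l$ is a fixed linear combination of the amplitudes above. The $D_m$ are martingale differences, and $\sum_m\mathbb ED_m^4\le C\lambda^{-2}$. Their conditional variances are

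$$\mathbb E[D_m^2\mid\mathcal F_{m-1}]=\int_{I_m}\phi^2\,d\eta+\iint_{I_m^2}\phi(x)\phi(y)\,\kappa_m(x,y)\,dx\,dy.$$

Here $\kappa_m$ is the conditional truncated pair density, which exists by [20]. After translating the cell to $(0,1]$, both $\kappa_m$ and the density of $\eta$ have laws independent of $m$. Both are integrable jointly in the sample and the positions.

Expand the right side. Every term other than $\frac1{2\lambda}\int_{I_m}(|a_1|^2+|a_2|^2)\,d\eta$ contains a factor $x^{\pm i\tau}$ with $\tau\ge cT$. Its frequency $\tau/x$ is at least $ce^J$, which diverges. Approximate the two densities in $L^1$ by finite sums of smooth functions with bounded random coefficients, and integrate by parts in $x$. This shows that these terms are $o(1/(\lambda m))$ in $L^1$, uniformly in $m$. Their sum over $m\le T$ is $o(1)$.

In the remaining term we may replace $d\eta$ by $dx$. Indeed, $\int|a_l|^2(d\xi-d\eta)$ is a martingale sum of bounded variance, and $\int|a_l|^2(d\xi-dx)$ is bounded in $L^2$ by Lemma 1 and integration by parts. The total conditional variance is thus

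$$\frac1{2\lambda}\int\big(|a_1|^2+|a_2|^2\big)dx+o(1)$$

in probability. Since $\lambda^{-1}\int_1^Tx^{-1-(z+\bar z')/\lambda}dx=\int_0^1e^{-(z+\bar z')y}dy$ and $J=o(\lambda)$, it converges to the required Gaussian variance. The martingale central limit theorem [22, Corollary 3.1] completes the proof. ∎

*Proof of Theorem 4.* Local convergence gives a lower bound on the number of zeroes near the line. Theorem 3 will show that this bound exhausts them.

Take nonnegative $h,h_0\in C_c(\mathbb R)$ with $\int h_0=1$, and set

$$\Xi_T(r)=\sum_\varrho h\big(\lambda(\operatorname{Re}\varrho-\tfrac12)\big)\,h_0\big(\lambda(\operatorname{Im}\varrho-rT)\big).$$

By Lemma 4, the values at two distinct $r$ converge to independent copies of a variable $\Xi$ with $\mathbb E\Xi=\frac1{2\pi}\int h\,d\mu$. Computing two moments shows that, for $A>0$ and $0<\epsilon<\frac12$,

$$\int_\epsilon^{1-\epsilon}\min(\Xi_T(r),A)\,dr\to(1-2\epsilon)\,\mathbb E\min(\Xi,A)\quad\text{in }L^2.$$

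For large $T$, the left side is at most $\frac{\mathcal N(\sigma,T)}{T\lambda}\int h\,d\mu_T$. By Theorem 3, the prefactor tends to $1/(2\pi)$. Letting $A\to\infty$ and $\epsilon\to0$, we obtain

$$\mathbb P\Big(\int h\,d\mu_T<\int h\,d\mu-\delta\Big)\to0\qquad\text{for every }\delta>0.$$

Both $\mu_T$ and $\mu$ have total mass one, so these lower bounds imply weak convergence in probability. ∎

## 7. Conclusions

With Sine statistics of any Dyson index, the Fisher zeroes outside the liquid phase, at $\beta_R>0$, converge to those of a random zeta function. Taking $N\to\infty$ and then $T\to\infty$, they accumulate along $\beta_R=\beta_c/2$, with a profile that does not depend on the strength of the repulsion. A vanishing fraction stays to the left of this line, and determines the form factor up to the unit of time. The Gaussian function that describes this minority also describes the finite system along the ramp, for $1\ll\beta_I\ll t_H$.

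We have not treated the plateau, or the critical line at times growing with $N$. It would also be natural to start from a finite random matrix, for which the Airy process should replace the Sine process among the lowest levels.
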